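\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent\textbf{Proof.}\ }{\hfill$\blacksquare$\par}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\eq}{{\mathrm{eq}}}
\newcommand{\iq}{{\mathrm{ineq}}}
\newcommand{\pd}{{\mathrm{pd}}}
\newcommand{\Ap}{A_{\mathrm p}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}

\begin{document}

\title{Primal-Dual Fault-Tolerant Control of Passive Linear Systems with Unknown Additive Faults: Exponential Stability and a Fundamental Limitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
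\maketitle

\begin{abstract}
We study the primal-dual fault-tolerant controller of Syed, Machado and Schiffer, which steers a strictly passive linear plant to its optimal post-fault steady state if the fault is known and the dual gain is large. As in their work, the cost is smooth and strongly convex and the constraint matrix has full row rank. We show that the same closed loop is globally exponentially stable for every dual gain and every passive, detectable linear plant with the modeled steady state. The only tuning requirement is an explicit bound on a storage-function weight, which is asymptotically sharp for small dual gains. We then let the additive part of the fault be unknown, but identifiable in steady state. Updating a fault estimate at increasingly spaced instants preserves exponential convergence for constant faults, with no knowledge of the plant's order or time constants. The resulting tracking bound is not uniform in time. For plants with independent inputs, we prove that one controller can track uniformly on all strictly passive plants with a given steady-state model if and only if the optimal input and the negative optimal output are monotonically related. Necessity holds for all deterministic causal controllers. The condition already fails in a two-bus DC microgrid with an active current limit.
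\end{abstract}

\begin{IEEEkeywords}
Fault-Tolerant Control, Primal-Dual Dynamics, Passivity, Feedback Optimization, Microgrids.
\end{IEEEkeywords}

\section{Introduction}

After a fault, a cyber-physical system (CPS) such as a microgrid may be unable to return to its nominal operating point. Active fault-tolerant control (FTC) must then find and stabilize the best steady state that the remaining equipment can sustain. The steady-state relations of the network are usually available for this task, whereas its dynamics and the size of the fault often are not.

Syed, Machado and Schiffer \cite{syed} couple a strictly passive linear CPS to the augmented primal-dual gradient dynamics (Aug-PDGD) of Qu and Li \cite{quli}, following the control-by-interconnection (CbI) method \cite{cbi}. Their main result, \cite[Theorem~1]{syed}, gives exponential stability of the optimal steady state. Its tuning conditions require no separation of time scales. However, the dual gain must exceed a threshold, and the controller must know the post-fault disturbance exactly.

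Unknown disturbances are treated in feedback optimization, typically for asymptotically stable plants. There, a bound on the plant's time scale is used to choose a small gain \cite{colombino,hauswirth,carnevale} or a long sampling period \cite{belgioioso}. Bianchi and D\"orfler \cite{bianchi} replace this bound by a dominance condition on plant and cost, and Yousefi and Simpson-Porco \cite{yousefi} by an observer built from a dynamic model. For set-point regulation, the gain \cite{logemann} or the sampling period \cite{ozdemir} can be adapted online. Adaptive tuning of feedback optimization is studied numerically in \cite{zagorowska}.

These results do not settle what passivity and a steady-state model can achieve on their own when the fault is unknown. Keeping the convexity and rank assumptions of \cite{syed}, we contribute the following.
\begin{itemize}
\item We extend \cite[Theorem~1]{syed}, for the same closed loop, to all dual gains and to passive detectable plants, which may be lossless. One explicit bound on the storage-function weight replaces all tuning conditions, and it is asymptotically sharp for small dual gains. For the parameters admitted in \cite{syed}, the guaranteed rate at least doubles (Theorem~\ref{thm:main}(i), Remark~\ref{rem:compare}, Proposition~\ref{prop:sharp}).
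\item We allow unknown additive faults that are identifiable in steady state. One controller gives exponential convergence for all constant faults and all of these plants, at any rate below half of our known-fault rate. Its bound for time-varying faults contains a factor that grows with time, as slowly as desired (Theorem~\ref{thm:main}(ii)).
\item For strictly passive plants with independent inputs, we give a necessary and sufficient condition for this factor to be removable (Theorem~\ref{thm:iff}). If it fails, then every deterministic causal controller that tracks uniformly on one plant fails to converge on another plant with the same steady-state model and two more states.
\end{itemize}
The last result is related to converse passivity theorems \cite{colgate,khong}, which also use destabilizing passive environments. Here the environment must reproduce a prescribed steady state, and the controller may be nonlinear, time-varying or adaptive.

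\subsection*{Notation}
We write $\col(\cdot)$ for vertical stacking, $\|\cdot\|$ for the Euclidean norm and its induced norm, and $\|x\|_P^2=x^\top Px$. The projection onto a closed convex set $\mathcal Z$ is $\mathrm{proj}_{\mathcal Z}$. A tilde denotes the difference of a quantity between two solutions, one of which may be an equilibrium. In proofs, $K$ is a constant that may change from line to line. It never depends on time, the initial state or the unknown fault.

\section{CPS Model}

\subsection{Network model and steady state}
After elimination of the interconnection variables, the post-fault network of \cite{syed} takes the form
\begin{equation}\label{eq:nominal}
\dot x=\Ap x+Bu+d,\qquad y=Cx,
\end{equation}
with $x,d\in\R^n$, $u,y\in\R^m$ and $\Ap$ invertible. The controller will use only the steady-state relation
\begin{equation}\label{eq:ss}
0=\Ap x+Bu+d,\qquad y=Cx.
\end{equation}

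\subsection{Admissible plants}
The true dynamics may be any finite-dimensional system
\begin{equation}\label{eq:plant}
\dot\chi=\cA\chi+\cB u+\cD d,\qquad x=\mathcal S\chi,\qquad y=\cC\chi,\qquad \cC=C\mathcal S,
\end{equation}
with the following properties.

\begin{assumption}\label{as:plant}
The matrix $\cA$ is invertible, and for all constant $(u,d)$ the equilibrium of \eqref{eq:plant} satisfies \eqref{eq:ss}. The pair $(\cC,\cA)$ is detectable. There are $P_1\succ0$ and $\tau_1\ge0$ such that
\begin{equation}\label{eq:kyp}
\cA^\top P_1+P_1\cA\preceq-2\tau_1P_1,\qquad P_1\cB=\cC^\top.
\end{equation}
\hfill$\square$
\end{assumption}

Let $\cP$ be the set of these plants, and let $\cP_+$ consist of the strictly passive ones, for which $\tau_1>0$ is possible. With $S_{\mathrm p}=\frac12\|\tilde\chi\|_{P_1}^2$, condition \eqref{eq:kyp} is equivalent to
\begin{equation}\label{eq:Sp}
\dot S_{\mathrm p}\le-2\tau_1S_{\mathrm p}+\tilde y^\top\tilde u
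\end{equation}
for all pairs of solutions with the same $d$. The setting of \cite{syed} is that \eqref{eq:plant} equals \eqref{eq:nominal} and $\tau_1>0$.\footnote{In \cite[Lemma~1]{syed}, $P_1$ is obtained from $\Ap^\top P_1+P_1\Ap=-\tau_1P_1$. For the range of $\tau_1$ stated there, $\Ap+\frac{\tau_1}{2}\I$ is Hurwitz and this equation has only the zero solution. The proof of \cite[Theorem~1]{syed} uses only \eqref{eq:Sp}. We therefore take \eqref{eq:Sp} as the hypothesis of that theorem, and all comparisons refer to this $\tau_1$.}

\section{Problem Statement and Solution Approach}

\subsection{Problem Statement}
As in \cite{syed}, the post-fault matrices in \eqref{eq:ss} and the operating limits are known. The disturbance is $d=d_0+D\delta$, where $d_0$ and $D$ are known and the additive fault $\delta\in\R^r$ is not. The case $r=0$ is that of \cite{syed}. We measure a vector $y_{\mathrm m}=C_{\mathrm m}x$ that includes $y$. With $\xi=\col(x,y,u)$, the target is the solution of
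\begin{equation}\label{eq:opt}
\min_\xi\ J(\xi)\quad\text{subject to}\quad R_\eq\xi=b(\delta),\quad R_\iq\xi\in\mathcal Z.
\end{equation}
The equality constraints include \eqref{eq:ss}, the map $b$ is affine, and $\mathcal Z$ is nonempty, closed and convex. The choice in \cite{syed} is $\mathcal Z=\{z:z\le h\}$.

\begin{assumption}\label{as:opt}
The cost $J$ is $\mu$-strongly convex and has an $\ell$-Lipschitz gradient. The matrix $R=\col(R_\eq,R_\iq)$ satisfies $\kappa_1\I\preceq RR^\top\preceq\kappa_2\I$ with $\kappa_1>0$.
\hfill$\square$
\end{assumption}

Without the rank condition, even the isolated Aug-PDGD need not be globally exponentially stable \cite{tang}. We denote the minimizer of \eqref{eq:opt} by $\col(\bar x(\delta),\bar y(\delta),\bar u(\delta))$, and the plant equilibrium for $u=\bar u(\delta)$ by $\bar\chi(\delta)$. The goal is one controller that drives every plant in $\cP$ to $\bar\chi(\delta)$. To estimate $\delta$, we require that different faults give different steady-state measurements.

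\begin{assumption}\label{as:id}
The matrix $W=-C_{\mathrm m}\Ap^{-1}D$ has a left inverse $W^\dagger$.
\hfill$\square$
\end{assumption}

\subsection{Solution Approach}
The interconnection of \cite{syed} produces an indefinite term in the energy balance. This term involves only primal variables, so we absorb it into the dissipation due to strong convexity. The loop is then contracting for every frozen fault estimate, correct or not. At each of its equilibria the measurements reveal the true fault. We update the estimate at ever longer intervals, which eventually exceed the settling time of any given plant. Using the sampling period as the design parameter is an idea from \cite{ozdemir,belgioioso}; our schedule is fixed in advance.

\section{Proposed Primal-Dual FTC Scheme}

\subsection{Aug-PDGD and Interconnection}
Fix $\eta,\rho>0$. The controller state is $\theta=\col(\xi,\nu)$, with primal part $\xi=\col(\hat x,\hat y,\hat u)$ and dual part $\nu=\col(\nu_\eq,\nu_\iq)$. For a fault estimate $\hat\delta$, let
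\begin{equation}\label{eq:f}
f(\theta,\hat\delta)=\begin{pmatrix}
-\nabla J(\xi)-R_\eq^\top\nu_\eq-R_\iq^\top g\\
\eta\,(R_\eq\xi-b(\hat\delta))\\
\frac\eta\rho\,(g-\nu_\iq)
\end{pmatrix},\qquad
\begin{aligned}
g&=\nu_\iq+\rho(R_\iq\xi-\pi),\\
\pi&=\mathrm{proj}_{\mathcal Z}(R_\iq\xi+\nu_\iq/\rho).
\end{aligned}
\end{equation}
For $\mathcal Z=\{z:z\le h\}$ this is the Aug-PDGD of \cite{quli,syed}. The projection form comes from \cite{dhingra}. Define $M_u$ and $M_y$ by $M_u\theta=\hat u$ and $M_y\theta=\hat y$. We keep the interconnection of \cite{syed}:
\begin{gather}
\dot\theta=f(\theta,\hat\delta)+B_\pd v_\pd,\qquad u=M_u\theta,\qquad v_\pd=M_y\theta-y,\label{eq:ctrl}\\
B_\pd=\tfrac12P_2^{-1}M_u^\top,\qquad
P_2=\begin{bmatrix}\eta c\I&\eta R^\top\\ \eta R&c\I\end{bmatrix}.\nonumber
\end{gather}
Our only tuning condition is
\begin{equation}\label{eq:c}
c\ge\max\Big\{\ell+\frac{3\eta\kappa_2}{2\mu}+\frac1{4\eta\mu},\ \ \rho\kappa_2+\frac{\eta}{4\rho}\Big\}.
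\end{equation}

\begin{lemma}\label{lem:pd}
Let Assumption~\ref{as:opt} and \eqref{eq:c} hold, and set $\tau_2=\eta\kappa_1/(2c)$ and $S_{\mathrm c}=\tilde\theta^\top P_2\tilde\theta$. Then $P_2\succ0$ and, for any two states and a common $\hat\delta$,
\begin{equation}\label{eq:Sc}
2\tilde\theta^\top P_2\tilde f\le-2\tau_2S_{\mathrm c}-\tfrac12\|\tilde\xi\|^2.
\end{equation}
\hfill$\square$
\end{lemma}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

\subsection{Fault Estimation}
Choose instants $t_0=0$ and $t_{k+1}=t_k+T_k$ such that
\begin{equation}\label{eq:schedule}
T_k>0,\qquad T_k\to\infty,\qquad \sup_k\,(T_{k+1}-T_k)<\infty,
\end{equation}
for example $T_k=k+1$. Write $T(t)=T_k$ for $t\in[t_k,t_{k+1})$. On $[0,t_1)$ the estimate is an arbitrary constant. Afterwards,
\begin{equation}\label{eq:est}
\hat\delta(t)=W^\dagger\big(y_{\mathrm m}(t_k)+C_{\mathrm m}\Ap^{-1}(Bu(t_k)+d_0)\big),\qquad t\in[t_k,t_{k+1}).
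\end{equation}
By \eqref{eq:ss}, the right-hand side equals $\delta$ at every plant equilibrium.

\section{Conditions for Closed-Loop Stability}

\subsection{Exponential Stability}
With $\zeta=\col(\chi,\theta)$, the loop \eqref{eq:plant}, \eqref{eq:ctrl} has the form
\begin{equation}\label{eq:cl}
\dot\zeta=F(\zeta)+E_1\delta+E_2\hat\delta,
\end{equation}
where $F$ is globally Lipschitz and $E_1,E_2$ are constant matrices. In particular, solutions exist for all $t\ge0$.

\begin{lemma}\label{lem:contr}
Let Assumptions~\ref{as:plant} and \ref{as:opt} and condition \eqref{eq:c} hold. There are $\Pi\succ0$ and $\tau>0$ such that, for any two states,
\begin{equation}\label{eq:contr}
\tilde\zeta^\top\Pi\tilde F\le-\tau\|\tilde\zeta\|_\Pi^2.
\end{equation}
If $\tau_1>0$, one can take $\tau=\min(\tau_1,\tau_2)$. For constant $(\delta,\hat\delta)$, system \eqref{eq:cl} has a unique equilibrium $\zeta_{\mathrm e}(\delta,\hat\delta)$, which is globally Lipschitz in $(\delta,\hat\delta)$. Moreover,
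\[
\bar\zeta(\delta):=\zeta_{\mathrm e}(\delta,\delta)=\col(\bar\chi(\delta),\bar\theta(\delta)),
\]
where $\bar\theta(\delta)$ is the unique Karush--Kuhn--Tucker (KKT) point of \eqref{eq:opt}.
\hfill$\square$
\end{lemma}

\begin{proof}
Take two solutions with the same $(\delta,\hat\delta)$ and let $S=S_{\mathrm p}+S_{\mathrm c}$. Since $2B_\pd^\top P_2=M_u$, inequalities \eqref{eq:Sp} and \eqref{eq:Sc} give
\begin{align}
\dot S&\le-2\tau_1S_{\mathrm p}-2\tau_2S_{\mathrm c}-\tfrac12\|\tilde\xi\|^2+\tilde y^\top\tilde u+\tilde u^\top(M_y\tilde\theta-\tilde y)\nonumber\\
&\le-2\tau_1S_{\mathrm p}-2\tau_2S_{\mathrm c}.\label{eq:S}
\end{align}
The last step holds because $\tilde u$ and $M_y\tilde\theta$ are distinct blocks of $\tilde\xi$. If $\tau_1>0$, this proves \eqref{eq:contr} with $\|\tilde\zeta\|_\Pi^2=S$.

Now let $\tau_1=0$. By detectability, there are $L$ and $X\succ0$ with $(\cA-L\cC)^\top X+X(\cA-L\cC)=-3\I$. Young's inequality gives, for some $K_1>0$,
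\[
\tfrac{d}{dt}\|\tilde\chi\|_X^2=-3\|\tilde\chi\|^2+2\tilde\chi^\top X(L\tilde y+\cB\tilde u)\le-2\|\tilde\chi\|^2+K_1\|\tilde y\|^2+K\|\tilde\theta\|^2.
\]
The matrix $B_\pd$ has a left inverse $N$. Since $f$ is Lipschitz,
\[
\tfrac{d}{dt}\big(\tilde y^\top N\tilde\theta\big)\le-\|\tilde y\|^2+K(\|\tilde\chi\|+\|\tilde\theta\|)\|\tilde\theta\|.
\]
Thus $U=\|\tilde\chi\|_X^2+K_1\tilde y^\top N\tilde\theta$ satisfies $\dot U\le-\|\tilde\chi\|^2+K\|\tilde\theta\|^2$. For small $\varepsilon>0$, the quadratic form $S+\varepsilon U$ is positive definite and, by \eqref{eq:S}, its derivative is bounded by a negative definite form. This proves \eqref{eq:contr} with $\|\tilde\zeta\|_\Pi^2=S+\varepsilon U$.

By \eqref{eq:contr}, the map $\zeta\mapsto\zeta+s(F(\zeta)+w)$ is a contraction in $\|\cdot\|_\Pi$ for small $s>0$. Hence $F+w$ has a unique zero for each $w$, and \eqref{eq:contr} shows that this zero is $1/\tau$-Lipschitz in $w$. This gives $\zeta_{\mathrm e}$.

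The same argument with \eqref{eq:Sc} gives a unique zero $\bar\theta(\delta)$ of $f(\cdot,\delta)$. The equation $f=0$ states that $\xi$ is feasible, that $\nu_\iq$ is normal to $\mathcal Z$ at $R_\iq\xi$, and that $\nabla J(\xi)+R^\top\nu=0$. These are the KKT conditions. Since $\Ap$ is invertible, the plant output at $\bar\chi(\delta)$ is $\bar y(\delta)$. So $v_\pd=0$ at $\col(\bar\chi(\delta),\bar\theta(\delta))$, and this point is $\zeta_{\mathrm e}(\delta,\delta)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:opt} hold, let $\eta,\rho>0$ be arbitrary, and let $c$ satisfy \eqref{eq:c}. Take any plant in $\cP$, with $\Pi$ and $\tau$ from Lemma~\ref{lem:contr}, so that $\tau=\min(\tau_1,\tau_2)$ if $\tau_1>0$.
\begin{enumerate}
\item[(i)] \emph{Known fault.} If $\hat\delta=\delta$ is constant, then every solution satisfies
\[
\|\zeta(t)-\bar\zeta(\delta)\|_\Pi\le e^{-\tau t}\|\zeta(0)-\bar\zeta(\delta)\|_\Pi.
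\]
\item[(ii)] \emph{Unknown fault.} Let Assumption~\ref{as:id} hold, let $\hat\delta$ be given by \eqref{eq:schedule}, \eqref{eq:est}, and set $\mathcal E=\|\zeta-\bar\zeta(\delta)\|+\|\hat\delta-\delta\|$. For each $\lambda\in(0,\tau/2)$ there is $M$ such that, for all initial conditions and all continuously differentiable $\delta(\cdot)$,
\begin{equation}\label{eq:main}
\mathcal E(t)\le Me^{-\lambda t}\mathcal E(0)+M\int_0^te^{\tau T(s)}e^{-\lambda(t-s)}\|\dot\delta(s)\|\,ds.
\end{equation}
In particular, $\mathcal E(t)\le Me^{-\lambda t}\mathcal E(0)$ for every constant fault.
\hfill$\square$
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:contr}. For part (ii), define
\[
e_1=\|\zeta-\zeta_{\mathrm e}(\delta,\hat\delta)\|_\Pi,\qquad e_2=\|\hat\delta-\delta\|,\qquad I_k(t)=\int_{t_k}^t\|\dot\delta(s)\|\,ds.
\]
As $\zeta_{\mathrm e}$ is Lipschitz, $\mathcal E\le K(e_1+e_2)$ and $e_1+e_2\le K\mathcal E$.

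Between updates, $\zeta_{\mathrm e}(\delta(t),\hat\delta)$ moves with speed at most $K\|\dot\delta\|$. By \eqref{eq:contr}, $\dot e_1\le-\tau e_1+K\|\dot\delta\|$ almost everywhere. Hence, on $[t_k,t_{k+1})$,
\begin{equation}\label{eq:flow}
e_1(t)\le e^{-\tau(t-t_k)}e_1(t_k)+KI_k(t),\qquad e_2(t)\le e_2(t_k)+I_k(t).
\end{equation}
The update \eqref{eq:est} is a fixed affine function of $\zeta$ whose value at $\zeta_{\mathrm e}(\delta,\hat\delta)$ is $\delta$, for every $\hat\delta$. At an update, $\zeta$ is continuous and $\hat\delta$ jumps by at most $e_2(t_{k+1}^-)+e_2(t_{k+1})$. Therefore
\begin{equation}\label{eq:jump}
e_2(t_{k+1})\le Ke_1(t_{k+1}^-),\qquad e_1(t_{k+1})\le K\big(e_1(t_{k+1}^-)+e_2(t_{k+1}^-)\big).
\end{equation}

Let $V_k=e_1(t_k)+e^{\tau T_k/2}e_2(t_k)$. Using \eqref{eq:jump} and the bound on $T_{k+1}-T_k$, and then \eqref{eq:flow}, we find a constant $K_1$ with
\begin{align*}
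V_{k+1}&\le K\big(e^{\tau T_k/2}e_1(t_{k+1}^-)+e_2(t_{k+1}^-)\big)\\
&\le K_1e^{-\tau T_k/2}V_k+K_1e^{\tau T_k/2}I_k(t_{k+1}).
\end{align*}
Since $T_k\to\infty$, the product $K_2=\prod_{k\ge0}\max\{1,K_1e^{-(\tau/2-\lambda)T_k}\}$ has only finitely many factors different from one. Iteration gives
\begin{equation}\label{eq:iter}
V_k\le K_2e^{-\lambda t_k}V_0+K_1K_2\sum_{j<k}e^{-\lambda(t_k-t_{j+1})}e^{\tau T_j/2}I_j(t_{j+1}).
\end{equation}
For $t\in[t_k,t_{k+1})$, \eqref{eq:flow} implies $e_1(t)+e_2(t)\le e^{-\lambda(t-t_k)}V_k+KI_k(t)$. Insert \eqref{eq:iter} and note that
\begin{align*}
e^{-\lambda(t-t_{j+1})}e^{\tau T_j/2}&\le e^{\tau T(s)}e^{-\lambda(t-s)}&&\text{for }s\in[t_j,t_{j+1}),\ j<k,\\
1&\le e^{\tau T(s)}e^{-\lambda(t-s)}&&\text{for }s\in[t_k,t].
\end{align*}
Together with $V_0\le K\mathcal E(0)$, this proves \eqref{eq:main}.
\end{proof}

\begin{remark}\label{rem:compare}
Part (i) contains \cite[Theorem~1]{syed}. The constant $\beta$ of that theorem is the largest eigenvalue of $M_u^\top M_y+M_y^\top M_u$, which is $1$. Its hypotheses thus include $\eta\kappa_1\epsilon\min(\eta,1)>1$ for some $\epsilon\in(0,1)$, and
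\[
c\ge20\ell q_\rho^2q_\eta^2\frac{\kappa_2}{\kappa_1},\qquad q_\rho=\max\Big(\frac{\rho\kappa_2}\mu,\frac\ell\mu\Big),\qquad q_\eta=\max\Big(\frac{\eta}{\ell\rho},\frac\ell\mu\Big).
\]
They imply $1/\eta<\eta\kappa_2$ and $c\ge20\max\{\ell,\rho\kappa_2,\eta/\rho,\eta\kappa_2/\mu\}$, hence \eqref{eq:c}. The rate stated in \cite{syed} is $\frac12\min(\tau_1,\tau_{2,e})$ with $\tau_{2,e}<\tau_2$, which is at most $\tau/2$.

The gap widens when the parameters are optimized. Since $q_\rho q_\eta$ is at least $\eta\kappa_2/(\mu\ell)$ and at least $\ell^2/\mu^2$, every tuning in \cite{syed} has
\[
\frac{\tau_{2,e}}2<\frac{\mu}{80}\Big(\frac\mu\ell\Big)^2\Big(\frac{\kappa_1}{\kappa_2}\Big)^2.
\]
With $\rho=\sqrt{\eta/(4\kappa_2)}$ and equality in \eqref{eq:c}, we instead get $\tau_2\to\mu\kappa_1/(3\kappa_2)$ as $\eta\to\infty$. For the optimizer without a plant, rates better than those of \cite{quli} were already obtained in \cite{ding}.
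\hfill$\square$
\end{remark}

For fixed $\rho$ and $\eta\to0$, the right-hand side of \eqref{eq:c} is asymptotic to $1/(4\eta\mu)$. This constant cannot be lowered.

\begin{proposition}\label{prop:sharp}
Let $\mu>0$ and $\vartheta\in(0,1)$. There are a scalar strictly passive plant \eqref{eq:nominal} and a problem satisfying Assumption~\ref{as:opt}, with $r=0$, such that the loop with $c=\vartheta/(4\eta\mu)$ is unstable for all sufficiently small $\eta$.
\hfill$\square$
\end{proposition}

\begin{proof}
Take $\dot x=\omega(u-x)$, $y=x$ with $\omega>0$, no constraints besides \eqref{eq:ss}, and $J=\frac\mu2\|\xi\|^2+\frac L2(\hat y-\hat u)^2$. Put $\gamma=1/(2\eta c)=2\mu/\vartheta$. Solving $P_2B_\pd=\frac12M_u^\top$ gives
\[
B_\pd=\gamma\,\col\big(\I,-\tfrac\eta cR\big)\big(\I-\tfrac{\eta}{c^2}R^\top R\big)^{-1}\col(0,0,1).
\]
The closed loop is linear. As $(\eta,\omega)\to0$, its matrix tends to one whose rows for $x$ and $\nu$ vanish, and whose diagonal block for $\xi$ is
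\[
\begin{bmatrix}-\mu&0&0\\0&-\mu-L&L\\0&L+\gamma&-\mu-L\end{bmatrix}.
\]
The lower $2\times2$ block has determinant $\mu^2-L(\gamma-2\mu)$. Since $\gamma>2\mu$, this is negative for large $L$, and the limit then has a positive eigenvalue. By continuity, the loop is unstable for all small $\omega$ and $\eta$.
\end{proof}

\begin{remark}\label{rem:slow}
The factor $e^{\tau T(s)}$ in \eqref{eq:main} can grow arbitrarily slowly. Given a nondecreasing unbounded function $\Gamma\ge1$, take $T_0=1$ and $T_k=\min\{T_{k-1}+1,\,1+\sqrt{\ln\Gamma(t_k)}\}$. This schedule satisfies \eqref{eq:schedule}, does not depend on the plant, and gives $e^{\tau T(s)}\le e^{\tau+\tau^2/4}\,\Gamma(s)$ for every $\tau>0$.
\hfill$\square$
\end{remark}

\subsection{A Necessary and Sufficient Condition for Uniform Tracking}
We now determine when any controller can avoid this growing factor. A \emph{causal controller} is a deterministic causal map from $x(\cdot)$ to a locally integrable $u(\cdot)$. We require only that its loop with each plant in $\cP_+$ have a unique solution on $[0,\infty)$, for every initial plant state and every continuously differentiable fault.

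Such a controller \emph{tracks uniformly} on a given plant if there are $\gamma,\lambda>0$ such that all these solutions satisfy
\begin{equation}\label{eq:track}
\|\chi(t)-\bar\chi(\delta(t))\|\le\gamma_0e^{-\lambda t}+\gamma\sup_{0\le s\le t}e^{-\lambda(t-s)}\|\dot\delta(s)\|,
\end{equation}
where $\gamma_0$ depends only on $\chi(0)$ and $\delta(0)$. The bound \eqref{eq:main} without the factor $e^{\tau T(s)}$ would imply \eqref{eq:track}, with $\lambda$ halved.

\begin{theorem}\label{thm:iff}
Let Assumption~\ref{as:opt} hold, let $B$ have full column rank, and let $\cP_+$ be nonempty. The following statements are equivalent.
\begin{enumerate}
\item[(a)] For all $\delta,\delta'\in\R^r$,
\begin{equation}\label{eq:mono}
\big(\bar u(\delta)-\bar u(\delta')\big)^\top\big(\bar y(\delta)-\bar y(\delta')\big)\le0.
\end{equation}
\item[(b)] There is a controller $\dot\psi=f_{\mathrm c}(\psi,x)$, $u=h_{\mathrm c}(\psi,x)$, with $f_{\mathrm c}$ and $h_{\mathrm c}$ globally Lipschitz, with the following property. For each plant in $\cP_+$ and each constant $\delta$, the loop has an equilibrium with $u=\bar u(\delta)$ that is globally exponentially stable, with constants independent of $\delta$.
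\item[(c)] There is a causal controller that tracks uniformly on at least one plant in $\cP_+$, and achieves $\chi(t)\to\bar\chi(\delta)$ for every plant in $\cP_+$, every initial plant state and every constant $\delta$.
\end{enumerate}
If they hold, one controller of order $m$ that measures only $y$ satisfies (b) and tracks uniformly on every plant in $\cP_+$.
\hfill$\square$
\end{theorem}

\begin{proof}
\emph{(a) implies (b).} We use Minty's parametrization \cite{minty}. By \eqref{eq:mono}, the rule $\Phi(\bar u(\delta)-\bar y(\delta))=\bar u(\delta)+\bar y(\delta)$ defines a $1$-Lipschitz map from a subset of $\R^m$ to $\R^m$. By Kirszbraun's theorem \cite{kirszbraun}, every such map has a $1$-Lipschitz extension to $\R^m$, which we also call $\Phi$. Consider the controller
\[
s=\psi-y,\qquad u=\tfrac12\big(s+\Phi(s)\big),\qquad \dot\psi=u-\psi.
\]
The point $(\chi,\psi)=(\bar\chi(\delta),\bar u(\delta))$ is an equilibrium. Deviations from it satisfy $\|2\tilde u-\tilde s\|\le\|\tilde s\|$, that is, $\tilde u^\top(\tilde u-\tilde s)\le0$. Since $\tilde u-\tilde s=\dot\psi+\tilde y$ and $\tilde\psi=\tilde u-\dot\psi$, we get $\tilde\psi^\top\dot\psi\le-\tilde u^\top\tilde y-\|\dot\psi\|^2$. With \eqref{eq:Sp},
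\[
\tfrac d{dt}\big(S_{\mathrm p}+\tfrac12\|\tilde\psi\|^2\big)\le-2\tau_1S_{\mathrm p}-\|\dot\psi\|^2.
\]
By Assumption~\ref{as:plant}, $\cB v=0$ implies $Bv=0$. So $\cB$ has a left inverse $N$, and
\[
\tfrac d{dt}\big(-\tilde\psi^\top N\tilde\chi\big)=-\dot\psi^\top N\tilde\chi-\tilde\psi^\top(N\cA\tilde\chi+\tilde\psi+\dot\psi)\le-\tfrac12\|\tilde\psi\|^2+K\big(\|\tilde\chi\|^2+\|\dot\psi\|^2\big).
\]
For small $\varepsilon>0$, $S_{\mathrm p}+\frac12\|\tilde\psi\|^2-\varepsilon\tilde\psi^\top N\tilde\chi$ is therefore a strict quadratic Lyapunov function, with bounds independent of $\delta$.

\medskip
\emph{(b) implies (c).} Set $\psi(0)=0$ and fix any plant in $\cP_+$. Let $z=\col(\chi,\psi)$, with equilibrium $\bar z(\delta)$. Choose a horizon $H$ after which the distance to $\bar z(\delta)$ is at least halved, for every constant $\delta$. By Gr\"onwall's inequality, two solutions with the same initial state and faults $\delta(\cdot)$, $\delta'(\cdot)$ differ by at most $K\sup\|\delta-\delta'\|$ on intervals of length at most $H$. Starting at $\bar z(\delta')$ with constant faults gives
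\[
\|\bar z(\delta')-\bar z(\delta)\|\le K\|\delta'-\delta\|+\tfrac12\|\bar z(\delta')-\bar z(\delta)\|,
\]
so $\bar z$ is Lipschitz.

For a varying fault, let $\mathcal E_z(t)=\|z(t)-\bar z(\delta(t))\|$. Comparison with the solution whose fault is frozen at time $s$ gives $\mathcal E_z(t)\le K\mathcal E_z(s)+K\int_s^t\|\dot\delta\|$ for $t\in[s,s+H]$. At $t=s+H$ the first constant can be replaced by $\frac12$. By iteration,
\[
\mathcal E_z(t)\le K2^{-t/H}\mathcal E_z(0)+K\int_0^t2^{-(t-s)/H}\|\dot\delta(s)\|\,ds.
\]
Thus \eqref{eq:track} holds with $\lambda=(\ln2)/(2H)$. The plant was arbitrary, so this proves (c). Applied to the controller constructed above, it also proves the last claim of the theorem.

\medskip
\emph{(c) implies (a).} Let the controller track uniformly on a plant \eqref{eq:plant} in $\cP_+$, and suppose that $\delta,\delta'$ violate \eqref{eq:mono}. We construct a plant in $\cP_+$ on which it does not converge.

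\emph{Step 1: a local violation.} Put $\Delta=\delta-\delta'$, $b_\Delta=\cD D\Delta$ and $Q=-(\cA^\top P_1+P_1\cA)\succ0$. The function
\[
\varphi(v)=-v^\top\cC\cA^{-1}(\cB v+b_\Delta)
\]
is convex, because its quadratic part is $\frac12\|\cA^{-1}\cB v\|_Q^2$ by \eqref{eq:kyp}. The curve $U(s)=\bar u(\delta'+s\Delta)$ is Lipschitz by Lemma~\ref{lem:contr}, and the left-hand side of \eqref{eq:mono} equals $\varphi(U(1)-U(0))$. Jensen's inequality gives
\[
0<\varphi\big(U(1)-U(0)\big)\le\int_0^1\varphi(U'(s))\,ds.
\]
Hence there is $s_0$ at which $u_\Delta=U'(s_0)$ exists and $a:=\varphi(u_\Delta)>0$. Let $\delta^\circ=\delta'+s_0\Delta$ and $\Psi(s)=\bar\chi(\delta^\circ+s\Delta)-\bar\chi(\delta^\circ)$. Then $\Psi$ is globally Lipschitz, $\chi_\Delta=\Psi'(0)$ exists, and
\begin{equation}\label{eq:tangent}
\cA\chi_\Delta+\cB u_\Delta+b_\Delta=0,\qquad u_\Delta^\top\cC\chi_\Delta=a.
\end{equation}

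\emph{Step 2: a passive plant with a slow resonance.} Set $q=P_1b_\Delta-Q\chi_\Delta$ and $q_0=\frac12(\|\chi_\Delta\|_Q^2+a)$. For $\omega>0$, consider
\begin{equation}\label{eq:aug}
\begin{aligned}
\dot\chi&=\cA\chi+\cB u+\cD d+b_\Delta\sigma_1,& x&=\mathcal S\chi,\\
\dot\sigma_1&=-\omega\big(q^\top\chi+q_0\sigma_1+\sigma_2\big),& \dot\sigma_2&=\omega\sigma_1.
\end{aligned}
\end{equation}
Every equilibrium has $\sigma_1=0$, so it satisfies \eqref{eq:ss}. For $d=0$, direct calculation gives
\begin{align*}
\tfrac d{dt}\big(\tfrac12\|\chi\|_{P_1}^2+\tfrac1{2\omega}\|\sigma\|^2\big)&=y^\top u-\tfrac12\|\chi-\chi_\Delta\sigma_1\|_Q^2-\tfrac a2\sigma_1^2,\\
\tfrac d{dt}\big(\sigma_1\sigma_2/\omega\big)&\le-\tfrac12\sigma_2^2+K\big(\|\chi\|^2+\sigma_1^2\big).
\end{align*}
The dissipation in the first line is positive definite in $(\chi,\sigma_1)$. Adding a small multiple of the second line gives a positive definite quadratic storage function whose dissipation is positive definite in $(\chi,\sigma)$. So \eqref{eq:aug} is strictly passive and its state matrix is Hurwitz. It thus belongs to $\cP_+$ for every $\omega>0$.

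\emph{Step 3: the controller undamps the resonance.} Connect the controller to \eqref{eq:aug} with the constant fault $\delta^\circ$. Then $\chi$ is also the closed-loop solution of the original plant under the varying fault $\delta^\circ+\sigma_1(t)\Delta$. Hence \eqref{eq:track} applies to $w=\chi-\bar\chi(\delta^\circ+\sigma_1\Delta)$.

By \eqref{eq:kyp} and \eqref{eq:tangent}, $\chi_\Delta^\top P_1b_\Delta=\frac12\|\chi_\Delta\|_Q^2-a$, and so $q^\top\chi_\Delta+q_0=-a/2$. The deviation of $\sigma$ from its optimal equilibrium is $\tilde\sigma=\col(\sigma_1,\sigma_2+q^\top\bar\chi(\delta^\circ))$. It satisfies
\begin{equation}\label{eq:sigma}
\dot{\tilde\sigma}=\omega\Lambda\tilde\sigma-\omega\begin{bmatrix}q^\top\big(w+\Psi(\sigma_1)-\chi_\Delta\sigma_1\big)\\0\end{bmatrix},\qquad
\Lambda=\begin{bmatrix}a/2&-1\\1&0\end{bmatrix}.
\end{equation}
Since $-\Lambda$ is Hurwitz, there is $X\succ0$ with $\Lambda^\top X+X\Lambda=\I$. Fix $\varepsilon\in(0,1]$ with $4\varepsilon\|X\|\|q\|\le1$. By \eqref{eq:sigma}, there is $L$ independent of $\omega$ such that $\|\dot{\tilde\sigma}\|\le\omega L\|\tilde\sigma\|$ whenever $\|w\|\le\|\tilde\sigma\|$. Choose $\omega$ so that
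\[
\omega L\le\lambda,\qquad \gamma\|\Delta\|\omega L\le\varepsilon/3.
\]
Take $\chi(0)=\bar\chi(\delta^\circ)$ and $\sigma_1(0)=0$, which fixes $\gamma_0$. Then choose $\sigma_2(0)$ so that $\|\tilde\sigma(0)\|>3\gamma_0/\varepsilon$.

We claim that
\begin{equation}\label{eq:cone}
\|w(t)\|<\varepsilon\|\tilde\sigma(t)\|\qquad\text{for all }t\ge0.
\end{equation}
This holds at $t=0$, where $w=0$. Suppose that $t$ is the first time of equality. On $[0,t]$ we have $\|\dot{\tilde\sigma}\|\le\omega L\|\tilde\sigma\|\le\lambda\|\tilde\sigma\|$, so $e^{-\lambda(t-s)}\|\tilde\sigma(s)\|\le\|\tilde\sigma(t)\|$ for $s\le t$. In particular $\tilde\sigma(t)\ne0$, and \eqref{eq:track} gives
\[
\|w(t)\|\le\Big(\frac{\gamma_0}{\|\tilde\sigma(0)\|}+\gamma\|\Delta\|\omega L\Big)\|\tilde\sigma(t)\|\le\frac{2\varepsilon}3\|\tilde\sigma(t)\|.
\]
This contradiction proves \eqref{eq:cone}. It follows that $\tilde\sigma$ never vanishes.

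By (c), $\tilde\sigma(t)\to0$. For all large $t$ we then have $\|\Psi(\sigma_1)-\chi_\Delta\sigma_1\|\le\varepsilon|\sigma_1|$, and \eqref{eq:sigma} and \eqref{eq:cone} give
\[
\tfrac d{dt}\|\tilde\sigma\|_X^2\ge\omega\big(1-4\varepsilon\|X\|\|q\|\big)\|\tilde\sigma\|^2\ge0.
\]
A positive, eventually nondecreasing function cannot tend to zero. Hence \eqref{eq:mono} holds.
\end{proof}

\begin{remark}
Condition \eqref{eq:mono} holds trivially for $r=0$, the case of \cite{syed}. It also holds in set-point regulation, where $\bar y$ does not depend on $\delta$. When it fails, Theorem~\ref{thm:iff} and Remark~\ref{rem:slow} match: under their assumptions, the factor $e^{\tau T(s)}$ in \eqref{eq:main} can be replaced by any nondecreasing unbounded function $\Gamma\ge1$, and no causal controller achieves a bounded one on all of $\cP_+$.
\hfill$\square$
\end{remark}

\section{Application to DC Microgrids}

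\subsection{System Model}
Consider the microgrid of \cite{syed}. The state $x$ collects the voltages of the voltage-following buses and the line currents. The input $u$ collects the injected currents and the voltages of the voltage-setting buses. With the passive output $y=B^\top x$, the model is
\[
\mathcal M\dot x=\underbrace{\begin{bmatrix}-Y&-H_{\mathrm f}\\H_{\mathrm f}^\top&-R_{\mathrm a}\end{bmatrix}}_{\Ap}x+\underbrace{\begin{bmatrix}\I&0\\0&H_{\mathrm s}^\top\end{bmatrix}}_{B}u-\begin{bmatrix}I_{\mathrm{load}}+\delta\\0\end{bmatrix}.
\]
Here $H_{\mathrm f}$ and $H_{\mathrm s}$ are the incidence matrices of the two bus types. The diagonal matrices $Y\succeq0$ and $R_{\mathrm a}\succ0$ contain the load conductances and line resistances, and the diagonal matrix $\mathcal M\succ0$ contains the capacitances and inductances. The fault $\delta$ is an unknown load or leakage current.

Condition \eqref{eq:kyp} holds with $P_1=\mathcal M$. If $Y\succ0$, the plant is in $\cP_+$. If $Y$ is singular but the network is connected and has a voltage-setting bus, then $H_{\mathrm f}^\top$ is injective. LaSalle's principle then shows that $\mathcal M^{-1}\Ap$ is Hurwitz, so the plant is in $\cP$.

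Assumption~\ref{as:id} holds when $x$ is measured. If the constraints are \eqref{eq:ss} and a box for $u$, then $R$ is square and invertible. For any smooth strongly convex cost, Theorem~\ref{thm:main}(ii) therefore gives exponential convergence to the optimal operating point without knowledge of $\mathcal M$ or of the constant fault $\delta$.

\subsection{A Fault Scenario That Excludes Uniform Tracking}
Take two voltage-following buses joined by one line, with $Y=\I$ and $R_{\mathrm a}=1$. Express all variables as deviations from the pre-fault steady state, and let $J=\frac12\|\xi\|^2$. Suppose that a loss of capacity imposes $u_2\le-1$. Eliminating $x$ turns \eqref{eq:opt} into
\[
\min_{u_2\le-1}\ \|y\|^2+\tfrac12(y_1-y_2)^2+\tfrac12\|u\|^2,\qquad y=\frac13\begin{bmatrix}2&1\\1&2\end{bmatrix}(u-\delta).
\]
For small $\delta$ the unconstrained minimizer is near zero, so the limit is active. The optimum is then determined by $\bar u_2=-1$ and $3\bar u_1+5\bar y_1+\bar y_2=0$. Changing $\delta$ from $0$ to $s\,\col(-9,17)$, with $s\neq0$ small, changes $\bar u$ by $s\,\col(1,0)$ and $\bar y$ by $s\,\col(1,-8)$. The product in \eqref{eq:mono} is $s^2>0$.

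By Theorem~\ref{thm:iff}, any causal controller that tracks uniformly on this microgrid fails to converge on some strictly passive plant of order five with the same steady-state model. The controller \eqref{eq:ctrl}, \eqref{eq:est} converges exponentially on both plants for every constant fault.

\section{Conclusions}
Under the weight condition \eqref{eq:c}, the primal-dual FTC scheme of \cite{syed} needs neither a large dual gain nor strict passivity, provided the plant is passive and detectable. A sampled estimate extends it to identifiable additive faults without further information on the dynamics. For strictly passive plants, the monotonicity condition \eqref{eq:mono} decides whether the resulting nonuniformity in time can be avoided. The results assume known post-fault steady-state matrices and exact measurements, and the constraints are enforced only asymptotically. We do not know whether the factor $\frac12$ in the unknown-fault rate can be improved.

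\begin{thebibliography}{99}
\bibitem{syed} W.~H. Syed, J.~E. Machado, and J.~Schiffer, ``A primal-dual-based active fault-tolerant control scheme for cyber-physical systems: Application to DC microgrids,'' arXiv:2602.08633, 2026.
\bibitem{quli} G.~Qu and N.~Li, ``On the exponential stability of primal-dual gradient dynamics,'' \emph{IEEE Control Syst. Lett.}, vol.~3, no.~1, pp.~43--48, 2019.
\bibitem{cbi} R.~Ortega, A.~van der Schaft, F.~Casta\~nos, and A.~Astolfi, ``Control by interconnection and standard passivity-based control of port-Hamiltonian systems,'' \emph{IEEE Trans. Autom. Control}, vol.~53, no.~11, pp.~2527--2542, 2008.
\bibitem{colombino} M.~Colombino, E.~Dall'Anese, and A.~Bernstein, ``Online optimization as a feedback controller: Stability and tracking,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~7, no.~1, pp.~422--432, 2020.
\bibitem{hauswirth} A.~Hauswirth, S.~Bolognani, G.~Hug, and F.~D\"orfler, ``Timescale separation in autonomous optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~66, no.~2, pp.~611--624, 2021.
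\bibitem{carnevale} G.~Carnevale, N.~Bastianello, L.~Schenato, G.~Notarstefano, and R.~Carli, ``Timescale separation through the lens of operator theory,'' arXiv:2608.02443, 2026.
\bibitem{belgioioso} G.~Belgioioso, D.~Liao-McPherson, M.~Hudoba de Badyn, S.~Bolognani, J.~Lygeros, and F.~D\"orfler, ``Sampled-data online feedback equilibrium seeking: Stability and tracking,'' arXiv:2103.13988, 2021.
\bibitem{bianchi} M.~Bianchi and F.~D\"orfler, ``A stability condition for online feedback optimization without timescale separation,'' arXiv:2412.10964, 2024.
\bibitem{yousefi} N.~Yousefi and J.~W. Simpson-Porco, ``Removing time-scale separation in feedback-based optimization via estimators,'' arXiv:2511.03903, 2025.
\bibitem{logemann} H.~Logemann and S.~Townley, ``Low-gain control of uncertain regular linear systems,'' \emph{SIAM J. Control Optim.}, vol.~35, 1997.
\bibitem{ozdemir} N.~\"Ozdemir and S.~Townley, ``Integral control by variable sampling based on steady-state data,'' \emph{Automatica}, vol.~39, 2003.
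\bibitem{zagorowska} M.~Zagorowska, L.~Ortmann, G.~Belgioioso, and L.~Imsland, ``Adaptive tuning of online feedback optimization for process control applications,'' arXiv:2604.12863, 2026.
\bibitem{colgate} J.~E. Colgate and N.~Hogan, ``Robust control of dynamically interacting systems,'' \emph{Int. J. Control}, vol.~48, 1988.
\bibitem{khong} S.~Z. Khong and A.~van der Schaft, ``The converse of the passivity and small-gain theorems for input-output maps,'' arXiv:1707.00148, 2018.
\bibitem{tang} Y.~Tang, G.~Qu, and N.~Li, ``Semi-global exponential stability of augmented primal-dual gradient dynamics for constrained convex optimization,'' arXiv:1903.09580, 2019.
\bibitem{dhingra} N.~K. Dhingra, S.~Z. Khong, and M.~R. Jovanovi\'c, ``The proximal augmented Lagrangian method for nonsmooth composite optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~7, 2019.
\bibitem{ding} D.~Ding and M.~R. Jovanovi\'c, ``Global exponential stability of primal-dual gradient flow dynamics based on the proximal augmented Lagrangian: A Lyapunov-based approach,'' arXiv:1910.00783, 2019.
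\bibitem{minty} G.~J. Minty, ``Monotone (nonlinear) operators in Hilbert space,'' \emph{Duke Math. J.}, vol.~29, pp.~341--346, 1962.
\bibitem{kirszbraun} M.~D. Kirszbraun, ``\"Uber die zusammenziehende und Lipschitzsche Transformationen,'' \emph{Fund. Math.}, vol.~22, pp.~77--108, 1934.
\end{thebibliography}

\appendix
\subsection{Proof of Lemma~\ref{lem:pd}}
The matrix $P_2$ is that of \cite{quli,syed}. We estimate the derivative so that a surplus of dissipation remains in the primal variables.

By \eqref{eq:c}, $c\ge\mu+3\eta\kappa_2/(2\mu)\ge\sqrt{6\eta\kappa_2}$. A Schur complement then gives $P_2\succ0$. Condition \eqref{eq:c} also gives $\tau_2\le\mu/3$.

For two states, let $p$ be the difference of the gradients of $J$, and set
\[
a=R^\top\tilde\nu,\qquad e=(\tilde g-\tilde\nu_\iq)/\rho.
\]
Strong convexity and cocoercivity of $\nabla J$ give
\begin{equation}\label{eq:convex}
p^\top\tilde\xi\ge\mu\|\tilde\xi\|^2,\qquad \|p\|^2\le\ell\,p^\top\tilde\xi.
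\end{equation}
By \eqref{eq:f}, $g$ is normal to $\mathcal Z$ at $\pi$, and $\tilde\pi=R_\iq\tilde\xi-e$. Monotonicity of the normal cone gives $\tilde g^\top(R_\iq\tilde\xi-e)\ge0$.

The primal and dual parts of $\tilde f$ are
\[
\tilde f_\xi=-p-a-\rho R_\iq^\top e,\qquad \tilde f_\nu=\eta\,\col(R_\eq\tilde\xi,e).
\]
Let $\Xi=(\tilde\theta^\top P_2\tilde f+\tau_2S_{\mathrm c})/\eta$. By the definition of $P_2$,
\[
\Xi=c\big(\tilde\xi^\top\tilde f_\xi+\tilde\nu^\top\tilde f_\nu/\eta\big)+\tilde f_\nu^\top R\tilde\xi+\Big(a^\top\tilde f_\xi+\frac{\kappa_1}{2c}S_{\mathrm c}\Big).
\]
We bound the three terms in turn. For the first, $\tilde\nu_\iq=\tilde g-\rho e$ gives
\[
\tilde\xi^\top\tilde f_\xi+\tilde\nu^\top\tilde f_\nu/\eta=-p^\top\tilde\xi-\tilde g^\top(R_\iq\tilde\xi-e)-\rho\|e\|^2\le-p^\top\tilde\xi-\rho\|e\|^2.
\]
For the second, Young's inequality gives
\[
\tilde f_\nu^\top R\tilde\xi=\eta\|R_\eq\tilde\xi\|^2+\eta e^\top R_\iq\tilde\xi\le\eta\kappa_2\|\tilde\xi\|^2+\tfrac\eta4\|e\|^2.
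\]
For the third, we use $\kappa_1\|\tilde\nu\|^2\le\|a\|^2$ and then maximize over $a$:
\begin{align*}
a^\top\tilde f_\xi+\frac{\kappa_1}{2c}S_{\mathrm c}
&\le\tfrac{\eta\kappa_1}2\|\tilde\xi\|^2-\tfrac12\|a\|^2-a^\top\big(p-2\tau_2\tilde\xi+\rho R_\iq^\top e\big)\\
&\le\tfrac{\eta\kappa_2}2\|\tilde\xi\|^2+\|p-2\tau_2\tilde\xi\|^2+\rho^2\kappa_2\|e\|^2.
\end{align*}
By \eqref{eq:convex} and $\tau_2\le\mu$,
\[
\|p-2\tau_2\tilde\xi\|^2=\|p\|^2-4\tau_2\big(p^\top\tilde\xi-\tau_2\|\tilde\xi\|^2\big)\le\ell\,p^\top\tilde\xi.
\]
Adding the three bounds and applying \eqref{eq:convex} and \eqref{eq:c}, we obtain
\[
\Xi\le-(c-\ell)\,p^\top\tilde\xi+\tfrac32\eta\kappa_2\|\tilde\xi\|^2-\big(c\rho-\rho^2\kappa_2-\tfrac\eta4\big)\|e\|^2\le-\frac1{4\eta}\|\tilde\xi\|^2.
\]
Multiplication by $2\eta$ gives \eqref{eq:Sc}. \hfill$\blacksquare$

\end{document}
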